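\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\title{The number of squared slack variables needed\\ for cones of sums of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A conic constraint can be replaced by an equation if the cone is the image of a quadratic map. We ask how many variables such a map needs if it is to create no spurious local minima in any least squares problem over the cone. For sums of squares of polynomials of degree at most $d$ in $n$ variables, writing the Gram matrix as a Jordan square uses $s(s+1)/2$ variables, where $s=\binom{n+d}{d}$. We prove that this is nearly optimal among \emph{all} quadratic maps. For $n\ge2$, at least $12\%$ of that number is necessary, and the fraction tends to $1$ as $n\to\infty$, uniformly in $d$. We obtain a similar bound for univariate matrix polynomials, and the exact value for arrow sparsity patterns. Curves behave differently: on a smooth projective curve of genus $g\geq 1$ with real points, $g+2$ squares of sections of any line bundle suffice for every second order point to be a KKT point. Consequently, on an irreducible projective variety of positive dimension with dense real points, the required number of variables grows with the degree like $s$ for a curve, and like $s^2$ otherwise.
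\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:P1}\tag{P1}
\begin{array}{ll}
\underset{x}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & H(x)=0,\quad G(x)\in\K,
\end{array}
\end{equation}
where $f,G,H$ are twice continuously differentiable and $\K$ is a pointed closed convex cone in a Euclidean space $\E$. Suppose that $V$ is a finite dimensional vector space and that $\circ\colon V\times V\to\E$ is a symmetric bilinear map with $\K=\{y\circ y\mid y\in V\}$. We call $\circ$ a \emph{slack product} for $\K$. It turns \eqref{eq:P1} into the nonlinear program
\begin{equation}\label{eq:P2}\tag{P2}
\begin{array}{ll}
\underset{x,y}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & H(x)=0,\quad G(x)=y\circ y,
\end{array}
\end{equation}
which has $\dim V$ squared slack variables.

Louren\c{c}o, Fukuda and Fukushima \cite{LFF} studied \eqref{eq:P2} when $\K$ is a symmetric cone and $\circ$ is its Jordan product. They proved a criterion for membership in $\K$, and deduced that the second order sufficient condition for \eqref{eq:P2} gives a KKT point of \eqref{eq:P1}. Later work treats second order necessary conditions \cite{DW}, general smooth parametrizations \cite{LKB} and the exponential cone \cite{LF}.

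The Jordan product uses exactly $\dim\E$ variables. Many useful cones, however, are only linear images of symmetric cones. The main example is the cone $\Sigma_{n,2d}$ of sums of squares of polynomials of degree at most $d$ in $n$ variables. It is the image of the positive semidefinite Gram matrices of order $s=\binom{n+d}{d}$. The construction of \cite{LFF}, applied to the Gram matrix, needs $\binom{s+1}{2}$ slack variables, although the cone has dimension at most $2^ns$. We ask whether some other slack product is much smaller and still safe for local optimization.

We make only a weak demand. A slack product is \emph{benign} if, for every $b\in\E$, all local minima of $\norm{y\circ y-b}^2$ are global. This is necessary if local minima of \eqref{eq:P2} are always to give KKT points of \eqref{eq:P1}. Let $\nu(\K)$ be the least number of variables of a benign slack product.

Earlier results address one family of products, the Burer--Monteiro factorization \cite{BM}, in which $y\circ y=y_1^2+\dots+y_p^2$. For smooth semidefinite programs with generic costs, $p$ of the order of the square root of the number of constraints is enough \cite{BVB}. Special instances need much larger $p$ \cite{BBJN,OSV,DW}. Legat, Yuan and Parrilo \cite{LYP} proved that $p=2$ is benign for univariate polynomials. Blekherman, Sinn, Velasco and Zhang \cite{BSVZ} studied how far this extends. They found spurious local minima for univariate matrix polynomials, and examples in which they persist when $p$ exceeds any prescribed fraction of $s$. They also observed numerically that $p=3$ performs well on plane cubic curves. These negative results leave open the use of another product, such as a weighted, complex, triangular or block factorization, or one designed for the cone at hand.

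We show that no choice of product gives a substantial saving. For all $n\ge2$ and $d\ge1$, Theorem~\ref{theo:sos} states that
\begin{equation}\label{eq:main}
(1-\varepsilon_n^2)\binom{s+1}{2}\le\nu(\Sigma_{n,2d})\le\binom{s+1}{2},
\qquad \varepsilon_n:=\frac{2}{n+1}\Bigl(1+\ln\frac{n+1}{2}\Bigr).
\end{equation}
The factor $1-\varepsilon_n^2$ always exceeds $0.12$, and it tends to $1$ as $n\to\infty$. So the Jordan square of the Gram matrix is asymptotically optimal, including its leading constant. The same method shows that it is exactly optimal for the cone of positive semidefinite completable arrow matrices of order $s$, whose dimension is only $2s-1$.

A slack product need not come from any factorization of the Gram matrix, so the proof can only use the geometry of $\K$. Like some lower bounds for convex lifts \cite{FGPST}, it follows a chain of faces. The length of the chain alone gives about $s$ variables. The new step is an induction showing that, in the absence of spurious local minima, the $j$th face of a suitable chain costs at least $j$ further variables.

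We also determine on which varieties a saving is possible in high degree. Theorem~\ref{theo:curve} is a membership criterion, in the spirit of \cite[Section~3]{LFF}, for sums of squares on a real curve. It shows that a number of squares depending only on the curve is benign. This extends the theorem of \cite{LYP} from the line to all irreducible projective curves with dense real points, and gives $p=3$ for smooth plane cubics. On a variety of dimension two or more, in contrast, the order $s^2$ cannot be avoided as the degree grows (Corollary~\ref{cor:dichotomy}).

Section~\ref{sec:prel} fixes the notation and recalls the upper bound. Section~\ref{sec:lower} proves a general lower bound, which Section~\ref{sec:appl} applies to specific cones. Section~\ref{sec:curves} treats curves, and Section~\ref{sec:conc} discusses the limits of the results.

\section{Preliminaries}\label{sec:prel}
\subsection{Cones of sums of squares}
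Let $X$ be a topological space and let $W$ be a space of continuous real functions on $X$, of finite dimension $s$. For a subspace $U\subseteq W$, we write $U^2$ for the span of the squares of elements of $U$. It contains all products of two elements of $U$. From now on,
\[
\E=W^2,\qquad \K=\{v_1^2+\dots+v_k^2\mid k\ge1,\ v_i\in W\}.
\]
We fix an arbitrary inner product on $\E$, and our bounds hold for every choice of it. We identify $\lambda\in\E$ with the functional $\inner{\lambda}{\cdot}$. The dual cone $\K^*$ consists of the functionals that are nonnegative on squares.

A basis $e_1,\dots,e_s$ of $W$ defines the Gram map $\pi(A)=\sum_{i,j}A_{ij}e_ie_j$ on symmetric matrices. The cone $\K$ is the image of the positive semidefinite cone under $\pi$. It is closed, because $\ker\pi$ contains no nonzero positive semidefinite matrix.

\subsection{Benign slack products}
\begin{definition}
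A slack product $\circ\colon V\times V\to\E$ for $\K$ is \emph{benign} if, for every $b\in\E$, each local minimum of $y\mapsto\norm{y\circ y-b}^2$ is a global minimum. The least possible $\dim V$ is denoted by $\nu(\K)$.
\end{definition}

No algebraic identity is imposed on $\circ$. Homogeneity is not a restriction either. A polynomial map of degree two onto $\K$ vanishes at some point. Since $\K$ is pointed, its derivative also vanishes there, so the map becomes homogeneous after a translation.

The following upper bound is a consequence of \cite[Theorem~2.2]{DW}. We include the short proof.

\begin{proposition}\label{prop:upper}
The map $Y\mapsto\pi(Y^2)$ on symmetric matrices defines a benign slack product. Hence $\nu(\K)\le\binom{s+1}{2}$.
\end{proposition}
\begin{proof}
Let $F(A)=\norm{\pi(A)-b}^2$, let $Y$ be a local minimum of $F(Y^2)$, and put $\Lambda=\nabla F(Y^2)$. After an orthogonal change of basis, $Y$ is diagonal with entries $\sigma_i$. The first order condition reads $(\sigma_i+\sigma_j)\Lambda_{ij}=0$. The Hessian $\mathcal H$ is positive semidefinite, and
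\[
\mathcal H(\Delta,\Delta')=\inner{\Lambda}{\Delta\Delta'+\Delta'\Delta}\qquad\text{whenever }Y\Delta+\Delta Y=0.
\]
If $\sigma_i=-\sigma_j\ne0$, take $\Delta=E_{ij}+E_{ji}$, where the $E_{ij}$ are the matrix units. Then $\mathcal H(\Delta,\Delta)=2(\Lambda_{ii}+\Lambda_{jj})=0$, and hence $0=\mathcal H(\Delta,E_{ii})=2\Lambda_{ij}$. So $\Lambda$ is supported on $\ker Y$. Taking $\Delta$ supported on $\ker Y$ shows that $\Lambda$ is positive semidefinite. Therefore $Y^2$ minimizes the convex function $F$ over the positive semidefinite cone.
\end{proof}

\subsection{Optimality conditions}
Let $L(x,\mu,\lambda)=f(x)-\inner{H(x)}{\mu}-\inner{G(x)}{\lambda}$. A KKT triple of \eqref{eq:P1} consists of a feasible $x$ and multipliers such that $\nabla_xL=0$, $\lambda\in\K^*$ and $\inner{\lambda}{G(x)}=0$.

A feasible $(x,y)$ with multipliers $(\mu,\lambda)$ is a \emph{second order point} of \eqref{eq:P2} if $\nabla_xL=0$, $\inner{\lambda}{y\circ w}=0$ for all $w\in V$, and
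\begin{equation}\label{eq:sonc}
\inner{\nabla_x^2L\,v}{v}+2\inner{\lambda}{w\circ w}\ge0
\end{equation}
for all $(v,w)$ with $JH(x)v=0$ and $JG(x)v=2y\circ w$. Here $J$ denotes the Jacobian. These are the classical necessary conditions for \eqref{eq:P2}, which hold at local minima where the constraint gradients are linearly independent.

\section{A lower bound for arbitrary slack products}\label{sec:lower}
Throughout this section, $\circ$ is a benign slack product and $\omega\in X$ is a fixed point. We assume that
\begin{enumerate}[label=(A\arabic*)]
\item some $v\in W$ has $v(\omega)\ne0$, and no nonzero $v\in W$ vanishes on a neighborhood of $\omega$.
\end{enumerate}

For $\xi\in X$, put $q_\xi(y,w)=(y\circ w)(\xi)$ and $q_\xi(y)=q_\xi(y,y)$. This is a positive semidefinite form on $V$ that depends continuously on $\xi$. For a finite set $\Gamma\subseteq X$, define the subspaces
\begin{align*}
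W_\Gamma&=\{v\in W\mid v(\xi)=0\ \text{ for all }\xi\in\Gamma\},& W^0_\Gamma&=W_{\Gamma\cup\{\omega\}},\\
V_\Gamma&=\{y\in V\mid q_\xi(y)=0\ \text{ for all }\xi\in\Gamma\},& V^0_\Gamma&=V_{\Gamma\cup\{\omega\}}.
\end{align*}
If $y\in V_\Gamma$, then $q_\xi(y,\cdot)=0$ for $\xi\in\Gamma$, and $y\circ y$ is a sum of squares of elements of $W_\Gamma$. By polarization,
\begin{equation}\label{eq:faces}
V_\Gamma\circ V_\Gamma\subseteq W_\Gamma^2.
\end{equation}
We say that $\Gamma$ is \emph{admissible} if $W_\Gamma\neq W_\Gamma^0$. We also put
\[
\rho(\Gamma)=\dim V_\Gamma-\dim V^0_\Gamma .
\]
This is the rank of $q_\omega$ on $V_\Gamma$, so it does not increase when $\Gamma$ grows.

The next lemma is the only place where benignity is used. For the Burer--Monteiro product, related constructions of spurious minima appear in \cite[Theorem~1.4]{BSVZ}.

\begin{lemma}\label{lemma:escape}
Let $\Gamma$ be admissible and let $y\in V_\Gamma^0$. Then there is $\delta\in V_\Gamma\setminus V_\Gamma^0$ with $y\circ\delta\in(W^0_\Gamma)^2$.
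\end{lemma}
\begin{proof}
Suppose that there is no such $\delta$. Let $x_0=y\circ y$ and, for $\tau>0$, define on $\E$ the function
\[
f_\tau(x)=\tau\sum_{\xi\in\Gamma}x(\xi)-x(\omega)+\tau\norm{x-x_0}^2 .
\]
Up to an additive constant, it equals $\tau\norm{x-b}^2$ for some $b\in\E$. We have $f_\tau(x_0)=0$. Choose $v\in W_\Gamma$ with $v(\omega)\neq0$. Then $f_\tau(x_0+tv^2)=-tv(\omega)^2+O(t^2)$, so $y$ is not a global minimum of $z\mapsto f_\tau(z\circ z)$. We show that it is a local minimum for large $\tau$.

Let $V^1$ be a complement of $V_\Gamma^0$ in $V$, and let $\Pi$ be the orthogonal projection of $\E$ with kernel $(W_\Gamma^0)^2$. For $a\in V$, consider on $V^1$ the quadratic form
\[
\phi_a(w)=\sum_{\xi\in\Gamma}q_\xi(w)+\norm{\Pi(a\circ w)}^2 .
\]
By our supposition, $\phi_{2y}$ is positive definite. Hence there is $\tau>0$ such that $\tau\phi_a\ge q_\omega$ on $V^1$ for all $a$ near $2y$.

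Write $z=y'+w$ with $y'\in V_\Gamma^0$ and $w\in V^1$. Then $(z\circ z)(\xi)=q_\xi(w)$ for $\xi\in\Gamma\cup\{\omega\}$. By \eqref{eq:faces}, $\Pi(z\circ z-x_0)=\Pi((2y'+w)\circ w)$. For $z$ near $y$, it follows that
\[
f_\tau(z\circ z)\ge\tau\phi_{2y'+w}(w)-q_\omega(w)\ge0 .
\]
This contradicts benignity.
\end{proof}

We will enlarge $\Gamma$ one point at a time, using points close to $\omega$.

\begin{lemma}\label{lemma:point}
Let $\Gamma$ be admissible, let $\xi\in X$ and put $\Gamma'=\Gamma\cup\{\xi\}$.
\begin{enumerate}[label=({\it\roman*})]
\item If some $v\in W^0_\Gamma$ has $v(\xi)\ne0$, then $\Gamma'$ is admissible and $\dim W_{\Gamma'}=\dim W_\Gamma-1$.
\item For all $\xi$ in some neighborhood of $\omega$, we have $\dim V_\Gamma\ge\dim V_{\Gamma'}+\rho(\Gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In $(i)$, the evaluations at $\xi$ and $\omega$ are linearly independent on $W_\Gamma$, which gives both claims. For $(ii)$, let $S$ be a complement of $V^0_\Gamma$ in $V_\Gamma$. The form $q_\omega$ is positive definite on $S$, and so is $q_\xi$ for $\xi$ near $\omega$. Then $S\cap V_{\Gamma'}=\{0\}$.
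\end{proof}

The following proposition is the core of the argument. Its hypothesis says that $v(\omega)v$ can be recovered \emph{linearly} from $v^2$. In terms of Gram matrices, one full row is determined by the function that the matrix represents.

\begin{proposition}\label{prop:core}
Let $\Gamma$ be admissible and let $m=\dim W_\Gamma$. Suppose that there is a linear map $D\colon W_\Gamma^2\to W_\Gamma$ such that
\begin{equation}\label{eq:D}
D(v^2)=2v(\omega)v\qquad\text{for all }v\in W_\Gamma .
\end{equation}
Then $\rho(\Gamma)\ge m$ and $\dim V_\Gamma\ge m(m+1)/2$.
\end{proposition}
\begin{proof}
By \eqref{eq:D} and linearity, $D$ vanishes on $(W^0_\Gamma)^2$, and $D(x)(\omega)=2x(\omega)$ for all $x\in W_\Gamma^2$. Hence each $y\in V_\Gamma^0$ defines a linear map
\[
T_y\colon V_\Gamma\to W_\Gamma^0,\qquad T_y\delta=D(y\circ\delta),
\]
which vanishes on $V_\Gamma^0$ and depends linearly on $y$. We prove the following statements by induction on $m$:
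\begin{enumerate}[label=({\it\alph*})]
\item $T_y$ is surjective for some $y\in V_\Gamma^0$;
\item $\rho(\Gamma)\ge m$;
\item $\dim V_\Gamma\ge m(m+1)/2$.
\end{enumerate}
First, $(a)$ implies $(b)$. Indeed, a surjective $T_y$ has rank $m-1$, and by Lemma~\ref{lemma:escape} its kernel strictly contains $V^0_\Gamma$. If $m=1$, then $(a)$ holds with $y=0$, and $(c)$ follows from $(b)$.

Let $m\ge2$. For $\xi\in X$, define a symmetric bilinear form on $V_\Gamma$ by
\[
p_\xi(z,z')=q_\xi(z,z')-D(z\circ z')(\xi)+q_\omega(z,z').
\]
If $z\circ z=\sum_iv_i^2$ with $v_i\in W_\Gamma$, then \eqref{eq:D} gives
\begin{equation}\label{eq:p}
p_\xi(z):=p_\xi(z,z)=\sum_i\bigl(v_i(\xi)-v_i(\omega)\bigr)^2 .
\end{equation}
So $p_\xi$ is positive semidefinite and $p_\omega=0$. Moreover, $p_\xi$ depends continuously on $\xi$.

Fix a complement $S$ of $V_\Gamma^0$ in $V_\Gamma$. Since $W^0_\Gamma\ne\{0\}$, assumption (A1) lets us choose $\xi$ such that both parts of Lemma~\ref{lemma:point} apply and
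\begin{equation}\label{eq:close}
p_\xi(z)<q_\omega(z)\qquad\text{for all nonzero }z\in S .
\end{equation}
The set $\Gamma'=\Gamma\cup\{\xi\}$, with the restriction of $D$, satisfies the hypotheses with $m-1$ in place of $m$. By induction, there are $y\in V^0_{\Gamma'}$ and $\delta_1,\dots,\delta_{m-2}\in V_{\Gamma'}$ such that the $T_y\delta_i$ form a basis of $W^0_{\Gamma'}$. Lemma~\ref{lemma:escape}, applied to $\Gamma'$ and $y$, gives after scaling
\[
\delta\in V_{\Gamma'},\qquad q_\omega(\delta)=1,\qquad T_y\delta=0 .
\]

Write $\delta=y'+z$ with $y'\in V^0_\Gamma$ and $z\in S$, so that $q_\omega(z)=1$. Since $q_\xi(\delta)=0$, equation \eqref{eq:p} gives $p_\xi(\delta)=1$. Since $q_\xi(\delta,\cdot)=0$ and $q_\omega(y',\cdot)=0$, we also have $p_\xi(\delta,y')=-(T_{y'}\delta)(\xi)$. Now \eqref{eq:close} yields
\[
1>p_\xi(\delta-y')=1+2(T_{y'}\delta)(\xi)+p_\xi(y').
\]
Therefore $(T_{y'}\delta)(\xi)<0$. In particular, $T_{y'}\delta\notin W^0_{\Gamma'}$, and
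\[
T_y\delta_1,\ \dots,\ T_y\delta_{m-2},\ T_{y'}\delta
\]
is a basis of $W_\Gamma^0$.

For $t\ne0$, the image of $T_{y+ty'}$ contains the vectors $T_y\delta_i+tT_{y'}\delta_i$ and the vector $t^{-1}T_{y+ty'}\delta=T_{y'}\delta$. For small $t$ they still form a basis. This proves $(a)$, and hence $(b)$. Finally, Lemma~\ref{lemma:point}$(ii)$ gives $\dim V_\Gamma\ge m(m-1)/2+m$, which is $(c)$.
\end{proof}

We now give a geometric condition that produces such a map $D$.

\begin{theorem}\label{theo:lower}
Let $\omega\in Z\subseteq X$, let $I=\{v\in W\mid v=0\text{ on }Z\}$, and let $\kappa=s-\dim I$. Assume \textup{(A1)} and the following:
\begin{enumerate}[label=\textup{(A\arabic*)},start=2]
\item if $v\in W$ vanishes on a neighborhood of $\omega$ in $Z$, then $v\in I$;
\item if $u\in W$, $u(\omega)\ne0$, $a\in I$ and $ua\in I^2$, then $a=0$.
\end{enumerate}
Then
\[
\nu(\K)\ge\binom{s+1}{2}-\binom{\kappa}{2}.
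\]
Moreover, for every benign slack product, $q_\omega$ has rank at least $s-\kappa+1$.
\end{theorem}
\begin{proof}
We construct admissible sets $\emptyset=\Gamma_0\subset\dots\subset\Gamma_{\kappa-1}\subseteq Z$ with
\[
\dim W_{\Gamma_j}=s-j,\qquad \dim V_{\Gamma_j}\ge\dim V_{\Gamma_{j+1}}+\rho(\Gamma_j).
\]
Suppose that $\Gamma_j$ has been chosen and $j<\kappa-1$. Then $\dim W^0_{\Gamma_j}>\dim I$, so there is $v\in W^0_{\Gamma_j}\setminus I$. By (A2), every neighborhood of $\omega$ contains a point of $Z$ where $v\neq0$. Lemma~\ref{lemma:point} then gives $\Gamma_{j+1}$.

Put $\Gamma=\Gamma_{\kappa-1}$ and $m=s-\kappa+1$. The space $W_\Gamma^0$ contains $I$ and has the same dimension. So $W_\Gamma=I\oplus\R u$ for some $u$ with $u(\omega)=1$. Every $x\in W_\Gamma^2$ can be written as
\[
x=x'+ua+tu^2,\qquad x'\in I^2,\quad a\in I,\quad t\in\R .
\]
Here $t=x(\omega)$, and $a$ is unique by (A3). Thus $D(x)=a+2tu$ is a well defined linear map. For $v=a+tu$, it gives $D(v^2)=2ta+2t^2u=2v(\omega)v$.

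Proposition~\ref{prop:core} now shows that $\rho(\Gamma_j)\ge\rho(\Gamma)\ge m$ for all $j$. The case $j=0$ is the rank statement. Adding up the dimensions,
\[
\dim V\ge(\kappa-1)m+\frac{m(m+1)}{2}=\binom{s+1}{2}-\binom{\kappa}{2}.\qedhere
\]
\end{proof}

\section{Comparison with the Jordan square}\label{sec:appl}
\subsection{Multivariate polynomials}
We need a set $Z$ that imposes few conditions on polynomials, but along which no nonzero polynomial of degree at most $d$ vanishes twice. We take a union of lines through the origin.

Let $h_j=\binom{n-1+j}{j}$ be the dimension of the space of forms of degree $j$ in $n$ variables. We use the following case of the Alexander--Hirschowitz theorem.

\begin{theorem}[see \cite{AH}]\label{theo:AH}
Let $n,d\ge2$. Put $N=\lceil h_d/n\rceil$, except that $N=n$ if $d=2$, and $N=6,10,15,8$ if $(n,d)=(3,4),(4,4),(5,4),(5,3)$, respectively. Then no nonzero form of degree $d$ in $n$ variables is singular at $N$ general points.
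\end{theorem}

\begin{theorem}\label{theo:sos}
The bounds \eqref{eq:main} hold for all $n\ge2$ and $d\ge1$. Moreover, if the Burer--Monteiro product with $p$ squares is a benign slack product for $\Sigma_{n,2d}$, then $p>(1-\varepsilon_n)s$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Take $X=\R^n$ and $\omega=0$, so that (A1) holds. If $d=1$, take $Z=\{0\}$. The linear part of $ua$ is $u(0)a$, so (A3) holds, and Theorem~\ref{theo:lower} applies with $\kappa=1$. This gives both claims.

Let $d\ge2$. Since real points are Zariski dense, we may choose real points $z_1,\dots,z_N$ as in Theorem~\ref{theo:AH}. Let $Z$ be the union of the lines $\R z_i$. A polynomial that vanishes on a segment vanishes on the whole line, so (A2) holds.

For (A3), suppose that $ua\in I^2$ with $a\in I$ and $u(0)\ne0$. On $Z$ we have $0=\nabla(ua)=u\nabla a$. Hence $\nabla a$ vanishes on $Z$ near the origin, and thus on all of $Z$. Each homogeneous component $a_j$ of $a$ therefore vanishes at every $z_i$, together with its gradient. The same is true of the form $x_1^{d-j}a_j$ of degree $d$, so $a_j=0$.

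It remains to estimate $\kappa$. Put $\theta=2/(n+1)$. We first check that $N\le\theta h_d$. For $d=2$ this is an equality, and in the four exceptional cases it follows from $h_d=15,35,70,35$. Otherwise $N\le(h_d+n-1)/n\le\theta h_d$, because $h_d\ge n+1$.

The restriction of a form to $Z$ is determined by its values at the $z_i$. Therefore $\kappa\le\sum_{j=0}^d\min(N,h_j)$. Let $t_j=\binom{n+j}{j}/s$ and $t_{-1}=0$. Then
\[
h_j=s(t_j-t_{j-1}),\qquad h_j=\frac{n}{n+j}\,st_j\ge t_jh_d .
\]
It follows that
\[
\frac{\kappa}{s}\le\sum_{j=0}^d(t_j-t_{j-1})\min\Bigl(\frac{\theta}{t_j},1\Bigr)\le\int_0^1\min\Bigl(\frac\theta t,1\Bigr)\,dt=\theta\Bigl(1+\ln\frac1\theta\Bigr)=\varepsilon_n .
\]
Thus $\binom\kappa2\le\varepsilon_n^2\binom{s+1}{2}$, and Theorem~\ref{theo:lower} gives \eqref{eq:main}. For the Burer--Monteiro product, $q_\omega$ has rank $p$, so $p\ge s-\kappa+1$.
\end{proof}

For small $n$, the sum can be evaluated directly to give a better constant. If $n=2$ and $d\to\infty$, then $\kappa\le(3/4+o(1))s$, and the factor in \eqref{eq:main} improves to $7/16-o(1)$. This cone has dimension of order $d^2$ but needs of the order of $d^4$ slack variables.

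\subsection{Matrix polynomials and arrow patterns}
\begin{corollary}\label{cor:matrix}
Let $\K$ be the cone of real symmetric $r\times r$ matrix polynomials in one variable, of degree at most $2d$, that are positive semidefinite on $\R$. With $s=r(d+1)$,
\[
\binom{s+1}{2}-\binom{d+1}{2}\le\nu(\K)\le\binom{s+1}{2}.
\]
\end{corollary}
\begin{proof}
Let $X=\R\times\R^r$, and let $W$ consist of the functions $\sum_iz_iv_i(t)$ with $\deg v_i\le d$. Identify a matrix polynomial $P$ with $z^\top P(t)z$. It is classical that $\K$ is then the cone of sums of squares of $W$; see \cite{CLR}.

Let $e$ be the last unit vector of $\R^r$, and take $\omega=(0,e)$ and $Z=\R\times\{e\}$. Then (A1) and (A2) hold, $I$ consists of the elements that do not involve $z_r$, and $\kappa=d+1$. If $u=\sum_iz_iu_i(t)$ and $ua\in I^2$, the coefficient of $z_r$ gives $u_r(t)a=0$. Since $u_r(0)=u(\omega)\ne0$, this proves (A3).
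\end{proof}

For $r\ge2$, at least three quarters of the Jordan variables are therefore needed, although $\dim\E$ is linear in $d$. In the next case all of them are needed.

\begin{corollary}\label{cor:arrow}
Consider a graph on $s\geq 2$ vertices in which vertex $1$ is adjacent to all the others. Let $\K$ be the projection of the positive semidefinite cone onto the diagonal entries and the entries indexed by edges. Then $\nu(\K)=s(s+1)/2$.
\end{corollary}
\begin{proof}
Let $X\subseteq\R^s$ be the union of the coordinate planes indexed by edges, and let $W$ be the space of linear functions on $X$. Its cone of sums of squares is $\K$. Take $\omega=(1,0,\dots,0)$ and $Z=\{\omega\}$, so that $\kappa=1$.

Every plane indexed by $\{1,i\}$ lies in $X$ and contains $\omega$, which gives (A1). Condition (A2) is trivial. On that plane, the coefficient of $x_1x_i$ is $u_1a_i$ in $ua$, and it is zero in every element of $I^2$. This gives (A3).
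\end{proof}

\subsection{Varieties of dimension at least two}
Let $\mathcal X$ be an irreducible real projective variety with Zariski dense real points. Let $R_d$ be the part of degree $d$ of its homogeneous coordinate ring, and let $\Sigma_{\mathcal X,2d}$ be the cone of sums of squares of elements of $R_d$.

\begin{corollary}\label{cor:variety}
Suppose that $k=\dim\mathcal X\ge2$. Then, for all large $d$ and with $s=\dim R_d$, we have $\nu(\Sigma_{\mathcal X,2d})\ge2^{-k}\binom{s+1}{2}$.
\end{corollary}
\begin{proof}
Let $e=\lfloor d/2\rfloor+1$. By Bertini's theorem, a general form $\varphi$ of degree $e$ cuts out an irreducible subvariety $\mathcal Y\subset\mathcal X$ of degree $e\deg\mathcal X$. The real forms that vanish transversally at some smooth real point of $\mathcal X$ make up a nonempty open set. So we may choose such a $\varphi$ that is also general, and we call the point $\omega$.

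Let $X$ be the set of real points of $\mathcal X$ in an affine chart containing $\omega$. Put $W=R_d$ and $Z=X\cap\mathcal Y$. Since $\omega$ is a smooth real point of both varieties, its neighborhoods in $X$ and $Z$ are Zariski dense in $\mathcal X$ and $\mathcal Y$. This gives (A1) and (A2), and shows that $I$ consists of the forms vanishing on $\mathcal Y$.

If $ua\in I^2$ and $u(\omega)\ne0$, then $a$ vanishes to order at least two along $\mathcal Y$. For $a\ne0$, B\'ezout's theorem would give $d\deg\mathcal X\ge2e\deg\mathcal X$, which is false. So (A3) holds.

Finally, $I\supseteq\varphi R_{d-e}$, and hence $\kappa\le(1-2^{-k}+o(1))s$. Since $1-(1-2^{-k})^2>2^{-k}$, the result follows from Theorem~\ref{theo:lower}.
\end{proof}

\section{A criterion for membership in $\K^*$ on curves}\label{sec:curves}
Let $\mathcal X$ be an irreducible real projective curve with Zariski dense real points. Let $\mathcal L$ be a real line bundle on it and let $W=H^0(\mathcal X,\mathcal L)$. Trivializing $\mathcal L$ on a dense open set places us in the setting of Section~\ref{sec:prel}. We use the Burer--Monteiro product
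\[
y\circ w=y_1w_1+\dots+y_pw_p,\qquad y,w\in W^{\oplus p}.
\]

Let $\widetilde{\mathcal X}$ be the normalization and let $g$ be its genus. Let $C$ be the conductor divisor on $\widetilde{\mathcal X}$ and let $c=\deg C$. Thus $C$ is supported on the points above the singularities, and local functions on $\widetilde{\mathcal X}$ that vanish on $C$ are regular on $\mathcal X$. For a smooth curve, $c=0$.

The following lemma is a form of Green's $H^0$-lemma \cite{Green}, and the proof is his vanishing argument.

\begin{lemma}\label{lemma:green}
Let $\mathcal A$ be a line bundle on $\widetilde{\mathcal X}$ generated by linearly independent sections $y_1,\dots,y_p$. Let $\M$ be the kernel of the map $\Oo^p\to\mathcal A$ that they define. If $p\ge g+c+2$, then $H^1(\M\otimes\mathcal A(-C))=0$.
\end{lemma}
\begin{proof}
We may work over $\C$. Put $k=p-2$, and let $\mathcal G$ be the canonical bundle twisted by $C$. Then $\dim H^0(\mathcal G)\le g+c\le k$. The bundle $\M$ has rank $k+1$ and determinant $\mathcal A^{-1}$, so $\M^*\cong\Lambda^k\M\otimes\mathcal A$. By Serre duality, we must show that $\Lambda^k\M\otimes\mathcal G$ has no nonzero section.

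A section is an alternating $k$-linear map $\alpha$ on $(\C^p)^*$ with values in $H^0(\mathcal G)$. Its value vanishes at a point $\xi$ whenever one argument is the functional $y(\xi)$ that defines the fiber $\M_\xi$. For general points $\xi_1,\dots,\xi_k$, the section $\alpha(y(\xi_1),\dots,y(\xi_k))$ of $\mathcal G$ vanishes at $k$ general points, so it is zero. By continuity, it is zero for all choices of points. The functionals $y(\xi)$ span $(\C^p)^*$, and hence $\alpha=0$.
\end{proof}

\begin{theorem}\label{theo:curve}
Let $p\ge\max(3,g+c+2)$. Let $y\in W^{\oplus p}$ and $\lambda\in\E$ satisfy $\inner{\lambda}{y\circ w}=0$ for all $w\in W^{\oplus p}$. The following statements are equivalent:
\begin{enumerate}[label=({\it\roman*})]
\item $\lambda\in\K^*$.
\item $\inner{\lambda}{w\circ w}\ge0$ for every $w\in W^{\oplus p}$ with $y\circ w=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
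Clearly $(i)$ implies $(ii)$. Assume $(ii)$. If $\sum_it_iy_i=0$ for some nonzero $t\in\R^p$, then $w=(t_1v,\dots,t_pv)$ gives $\inner{\lambda}{v^2}\ge0$ for every $v\in W$. So we may suppose that the $y_i$ are linearly independent.

Let $\widetilde{\mathcal L}$ be the pullback of $\mathcal L$ to $\widetilde{\mathcal X}$, and let $B$ be the divisor of common zeros of the $y_i$ there. Lemma~\ref{lemma:green}, with $\mathcal A=\widetilde{\mathcal L}(-B)$, gives the first of the equalities
\begin{equation}\label{eq:vanish}
H^1\bigl(\M\otimes\widetilde{\mathcal L}(-B-C)\bigr)=0,\qquad H^1\bigl(\M\otimes\widetilde{\mathcal L}(-C)\bigr)=0 .
\end{equation}
The second follows because the quotient of the two sheaves has finite support.

\emph{Step 1: $\lambda$ is supported on $B+C$.} Consider the exact sequence
\[
0\to\M\otimes\widetilde{\mathcal L}(-C)\to\widetilde{\mathcal L}(-C)^{\oplus p}\to\widetilde{\mathcal L}^{2}(-B-C)\to0 .
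\]
By \eqref{eq:vanish}, every section of the last sheaf equals $y\circ w$ with $w_i\in H^0(\widetilde{\mathcal L}(-C))\subseteq W$. So $\lambda$ vanishes on these sections. If $B+C=0$, then $\lambda=0$ and we are done.

Otherwise, let $O$ be the semilocal ring of $\mathcal X$ at the points below $B+C$, and let $\widetilde O$ be its normalization. Let $\mathfrak a\subseteq\widetilde O$ be the ideal of functions vanishing on $B+C$. It lies in the conductor, so it is also an ideal of $O$. Trivialize $\mathcal L$ over $O$. We have shown that $\lambda$ vanishes on the kernel of the map $\E\to O/\mathfrak a$. Hence $\lambda$ is induced by a linear functional $\ell$ on the finite dimensional algebra $O/\mathfrak a$.

\emph{Step 2: local relations can be used in $(ii)$.} Call $\mu\in O^p$ a \emph{relation} if $\sum_iy_i\mu_i=0$. A relation is a local section of $\M\otimes\widetilde{\mathcal L}$. By the first equality in \eqref{eq:vanish}, some global section $w$ of this bundle agrees with $\mu$ on $B+C$. Then $w_i-\mu_i\in\mathfrak a$, so $w_i\in O$. The curve is smooth at all remaining points, and therefore $w_i\in W$. Since $y\circ w=0$, statement $(ii)$ gives
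\begin{equation}\label{eq:local}
\ell(\mu_1^2+\dots+\mu_p^2)\ge0\qquad\text{for every relation }\mu .
\end{equation}

\emph{Step 3: some relation has $\sum_i\mu_i^2$ invertible.} Let $\mathfrak j\subseteq O$ be the ideal generated by the $y_i$. Let $\mm$ be a maximal ideal of $O$, with residue field $\mathbb F\in\{\R,\C\}$. The residues of relations modulo $\mm$ form the kernel of the surjection $\mathbb F^p\to\mathfrak j/\mm\mathfrak j$.

If $\mm$ is a smooth point, then $\dim_{\mathbb F}\mathfrak j/\mm\mathfrak j=1$. If it is singular, choose a general real linear combination $y_0$ of the $y_i$, so that $\mathfrak j\widetilde O=y_0\widetilde O$. Since $\mm$ contains the conductor,
\[
\dim_\R\mathfrak j/\mm\mathfrak j\le\dim_\R y_0\widetilde O/y_0\mm=\dim_\R\widetilde O/\mm\le c .
\]
In both cases $\dim_\R\mathfrak j/\mm\mathfrak j<p$.

If $\mathbb F=\R$, the kernel is therefore nonzero, and it contains a vector with positive sum of squares. If $\mathbb F=\C$, the kernel has dimension greater than $p/2$, so the nondegenerate form $\sum_i\mu_i^2$ does not vanish identically on it. By the Chinese remainder theorem, one relation $\mu$ has these properties at all maximal ideals of $O$.

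For this relation, $\eta=\sum_i\mu_i^2$ is a nonzero square in every residue field. By Hensel's lemma, it is the square of a unit in $O/\mathfrak a$. Applying \eqref{eq:local} to $a\mu$ gives $\ell(a^2\eta)\ge0$ for all $a\in O$. Hence $\ell$ is nonnegative on all squares, and $\lambda\in\K^*$.
\end{proof}

The extraction of a square root in the last paragraph follows \cite[Proposition~3.8]{LYP}.

\begin{corollary}\label{cor:kkt}
If $p\ge\max(3,g+c+2)$, the product with $p$ squares is a benign slack product for $\K$. For any $f,G,H$, every second order point $(x,y,\mu,\lambda)$ of \eqref{eq:P2} gives a KKT triple $(x,\mu,\lambda)$ of \eqref{eq:P1}.
\end{corollary}
\begin{proof}
Taking $v=0$ in \eqref{eq:sonc} gives statement $(ii)$ of Theorem~\ref{theo:curve}, so $\lambda\in\K^*$. Also $\inner{\lambda}{G(x)}=\inner{\lambda}{y\circ y}=0$. This proves the second claim.

Apply it to $f(x)=\norm{x-b}^2$ and $G(x)=x$, with no constraint $H$. Every local minimum $y$ of $\norm{y\circ y-b}^2$ gives a second order point, so $y\circ y$ is the projection of $b$ onto $\K$. A minimum exists by coercivity. Taking $b\in\K$ shows that $y\mapsto y\circ y$ is onto $\K$.
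\end{proof}

In particular, $g+2$ squares suffice on every smooth curve of genus $g\ge1$, whatever the line bundle. We can now describe the growth of $\nu$ on all varieties.

\begin{corollary}\label{cor:dichotomy}
Let $\mathcal X$ be an irreducible real projective variety of positive dimension with Zariski dense real points, and let $s=\dim R_d$. As $d\to\infty$,
\[
\nu(\Sigma_{\mathcal X,2d})=\begin{cases}\Theta(s)&\text{if }\dim\mathcal X=1,\\ \Theta(s^2)&\text{if }\dim\mathcal X\ge2.\end{cases}
\]
\end{corollary}
\begin{proof}
For large $d$ we have $R_d=H^0(\mathcal X,\Oo(d))$. On a curve, Corollary~\ref{cor:kkt} then gives $\nu\le(g+c+3)s$, and surjectivity gives $\nu\ge\dim R_{2d}\ge s$. The other case follows from Corollary~\ref{cor:variety} and Proposition~\ref{prop:upper}.
\end{proof}

We finish with the case $n=1$, which is excluded from \eqref{eq:main}. Two squares use $2d+2$ variables \cite{LYP}. One of these can be removed, so that the number of variables equals the dimension, as it does for a symmetric cone.

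\begin{proposition}
For every $d\ge1$, we have $\nu(\Sigma_{1,2d})=2d+1$.
\end{proposition}
\begin{proof}
The lower bound is the dimension of the cone, which we identify with the cone of nonnegative binary forms of degree $2d$. Let $\chi=x_1^2+x_2^2$. Let $V_d$ be the part of degree $d$ of $\R[x_1,x_2,z]/(z^2+\chi)$. Its elements are $a+za'$, where $a$ and $a'$ are binary forms of degrees $d$ and $d-1$. So $\dim V_d=2d+1$. The map
\[
Q(a+za')=(a+za')(a-za')=a^2+\chi a'^2
\]
is quadratic and multiplicative. We claim that $Q$ is onto the cone and has the following lifting property: if nonnegative forms $P_k$ tend to $Q(y)$, then a subsequence has preimages tending to $y$.

Let $d=1$. The equation $P=a^2+\chi a'^2$ says that $a'^2$ is the smallest eigenvalue of $P$. So $a^2$ and $a'^2$ are continuous functions of $P$, and the claim follows by choosing signs.

For general $d$, the conic $z^2+\chi=0$ has no real point. The zeros of a nonzero $y\in V_d$ thus form $d$ conjugate pairs, each cut out by a real line. Hence $y=y_1\cdots y_d$ with $y_i\in V_1$. A nonzero nonnegative binary form is a product of $d$ nonnegative quadratic forms, uniquely up to order and scaling. This gives surjectivity. If $P_k\to Q(y)\ne0$, then by compactness and uniqueness the suitably ordered and scaled factors of a subsequence converge to the $Q(y_i)$. We lift the factors separately. If $y=0$, all preimages tend to zero, since $Q$ has no other zero. This proves the claim.

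By the lifting property, a local minimum of $\norm{Q(y)-b}^2$ gives a local minimum of $\norm{x-b}^2$ over the cone. By convexity, it is global.
\end{proof}

\section{Concluding remarks}\label{sec:conc}
For multivariate sums of squares, the Jordan square of the full Gram matrix looks wasteful when compared with the dimension of the cone. We have shown that, up to a factor that is bounded and tends to $1$ with the number of variables, its size is forced on every quadratic parametrization without spurious local minima. In high degree, curves are the only irreducible varieties of positive dimension with dense real points on which the order $s^2$ can be improved.

The lower bounds are worst case statements. The targets $b$ in Lemma~\ref{lemma:escape} are special, and the local minima need not be strict, so there is no conflict with guarantees for generic data. The bounds also do not cover maps of higher degree, or formulations with additional penalty terms or constraints on the slack variables.

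Two questions remain. We do not know the limiting behavior of $\nu(\Sigma_{n,2d})/\binom{s+1}{2}$ for fixed $n$ and $d\to\infty$. The ratio is not always $1$: three squares are benign for $\Sigma_{2,4}$ by \cite[Theorem~1.3]{BSVZ}, which gives $18$ variables instead of $21$. We also do not know whether $g+2$ squares are necessary on curves of large genus.

\end{document}
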